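# A Black-Box Truthful-in-Expectation FPTAS for Covering Problems with Logarithmically Many Items per Seller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a black-box reduction from approximation schemes to truthful approximation schemes for multi-parameter cost minimization. Consider a binary covering problem in which each item has one owner, each seller owns at most logarithmically many items, and the private costs are integers of publicly bounded length. We prove that if the problem has a deterministic fully polynomial-time approximation scheme (FPTAS), then it has a truthful-in-expectation mechanism that is an FPTAS, with cost and running time bounded in expectation. Dughmi and Roughgarden obtained only an additive guarantee for covering problems, and showed that a maximal-in-distributional-range mechanism with any finite ratio must optimize exactly. Our mechanism lies outside that class: each seller optimizes a different objective, and the objectives make all sellers select the same perturbation scale. With at most $k$ items per seller, the expected running time is $2^k$ times a polynomial. Under the randomized exponential-time hypothesis, exponential dependence on $k$ is necessary in general for any finite ratio.

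**Key words.** algorithmic mechanism design, black-box reductions, covering problems, procurement auctions, smoothed analysis

**AMS subject classifications.** 68Q25, 68W25, 91B26

## 1. Introduction

In a procurement auction, a buyer assembles a feasible set of items, such as the links of a network, from sellers who alone know their costs. The Vickrey–Clarke–Groves (VCG) mechanism elicits these costs truthfully and buys a cheapest feasible set. It requires exact optimization, however, and most covering problems are NP-hard.

For *packing* problems, Dughmi and Roughgarden [4] showed that this difficulty vanishes when the problem has an FPTAS: any such scheme can be converted, as a black box, into one that is truthful in expectation. For *covering* problems they obtained only an additive error, proportional to the cost of the most expensive solution. They also proved that their method cannot be repaired. It produces *maximal-in-distributional-range (MIDR)* mechanisms, which optimize exactly over a fixed set of lotteries, and an MIDR mechanism with a finite ratio for a covering problem must be optimal. Since MIDR mechanisms are the main general tool for multi-parameter problems, this raises a basic question.

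> *Is the obstacle to approximate cost minimization truthfulness itself, or only the VCG-based way of obtaining it?*

We show that the answer depends on how much a single seller controls. If one player may bear costs on every item, then the obstacle applies to all truthful-in-expectation mechanisms. If each seller owns a moderate number of items, then it disappears, although the MIDR impossibility still holds.

**Main Result (informal).** *Suppose that a binary covering problem has a deterministic FPTAS, that each item has one owner, and that costs are integers of publicly bounded length. If each seller owns at most logarithmically many items, then the problem has a truthful-in-expectation mechanism with expected cost at most $1+\epsilon$ times the optimum and expected running time polynomial in the input size and $1/\epsilon$.*

The mechanism is exactly truthful in expectation. For every outcome of its coins, it buys a feasible set and pays each truthful seller at least its cost.

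### 1.1. Summary of results and techniques

Theorem 4.7 proves the main result under a weaker hypothesis. It suffices that the problem can be solved exactly in polynomial time when one seller's weights are written in binary and the other undecided weights in unary (Definition 2.2). This also covers sellers who own arbitrarily many items of a constant number of types.

Some hypothesis about individual sellers is necessary. Every efficient truthful-in-expectation mechanism with at most exponential ratio yields an exact randomized algorithm for the problem faced by a single seller (Theorem 5.2). Conversely, an exact deterministic algorithm for that problem gives a deterministic truthful $d$-approximation on $d$ items, with no FPTAS required (Theorem 3.1).

As in [4], we perturb the costs and then optimize exactly. The perturbation must be large enough to make optimization easy and small enough to preserve the approximation. Its scale must therefore depend on the reports. The optimal cost is a poor choice of scale, since a seller whose item is bought with certainty could move it by misreporting that item's cost. We use three ideas instead.

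First, we look for the largest scale at which two different sellers own expensive items whose membership in an optimal solution is nearly tied. Above this scale, the problem is easy. Such near-ties can be measured by differences between the values of a few auxiliary optimization problems, which we call *tests*. By implementing the tests with small probability, we make it in each seller's interest to select a suitable scale.

Second, tests far above the optimal cost are too expensive to implement, even rarely. Each seller therefore chooses its own *cap*, above which it takes part in no test. The caps can differ, and this is how the mechanism escapes the MIDR barrier. Each seller's objective is the sum of a common function of the scale and a personal function of the cap. We prove that the best cap is never below the best scale, so all sellers agree on the scale.

Third, sellers with different caps sometimes solve different problems. We keep the outcome feasible by buying extra cheap items, so that some seller's solution is always contained in the purchase.

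### 1.2. Relation to earlier work

The closest work is [4], which builds on the MIDR scheme of Dobzinski and Dughmi [3]. Its impossibility result for covering [4, Lemma 5.2] extends one of Nisan and Ronen [13] for deterministic VCG-based mechanisms. It uses only costs in $\{0,1\}$ and applies under any assignment of items to owners.

For single-parameter sellers, Briest, Krysta, and Vöcking [2] obtain truthful FPTASs for both packing and covering. Their proofs use monotonicity, which no longer suffices when a seller has two private costs. The reduction of Lavi and Swamy [9] gives MIDR mechanisms for multi-parameter packing problems. Minooei and Swamy [12] study multi-parameter covering directly. They give a reduction for facility location with public connection costs, and an $O(r^2\log N)$-approximation for vertex cover on $N$ nodes with $r$ nodes per seller. We know of no earlier general reduction with a multiplicative guarantee for multi-parameter binary covering problems.

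Several of our tools have precedents. Vöcking [17] lets each bidder in a multi-unit auction optimize its own version of a VCG objective. He aligns these versions by random consensus, a technique going back to Goldberg and Hartline [6], and excludes bidders for whom consensus fails. Exclusion can destroy feasibility in a covering problem, so our consensus must never fail. Nissim, Smorodinsky, and Tennenholtz [14] use a rarely played auxiliary mechanism to outweigh small incentive errors. The passage from pseudopolynomial algorithms to exact optimization under noise is due to Beier and Vöcking [1] and Röglin and Teng [15]. We prove the variant we need by an injection similar to Ta-Shma's proof of the isolation lemma [16].

## 2. Preliminaries

### 2.1. Binary covering problems

An instance of a *binary covering problem* $\Pi$ describes, possibly implicitly, a nonempty family $\mathcal S$ of feasible subsets of $[d]$. The family is upward closed: every superset of a feasible set is feasible. The items are publicly partitioned into nonempty sets $D_1,\dots,D_n$, where seller $i$ owns $D_i$.

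Item $j$ has a cost $c_j\in\{0,1,\dots,2^B\}$ known only to its owner. The bound $B$ is public and may be any positive integer. The *size* of an instance is its description length plus $d+B$. We write $c^i$ for the costs of seller $i$ and $c^{-i}$ for the remaining costs. For $x\subseteq[d]$ and $w\in\mathbb R^d$, let $x^i=x\cap D_i$ and $w(x)=\sum_{j\in x}w_j$. The optimal cost is $\mathrm{OPT}=\mathrm{OPT}(c)=\min_{x\in\mathcal S}c(x)$.

*Example 2.1 (minimum knapsack).* Items have public sizes, and a set is feasible if its total size meets a public demand. Each seller owns several items and has a separate private cost for each.

A *face* is a family $\{x\in\mathcal S: I\subseteq x,\ x\cap O=\emptyset\}$, specified by disjoint sets $I,O\subseteq[d]$. Items outside $I\cup O$ are *free*.

**Definition 2.2.** A *one-sided solver* for $\Pi$ is a deterministic algorithm that receives an instance, a seller $i$, a face, and weights $w\in\mathbb Z^d$. It returns a minimum-weight member of the face or reports that the face is empty. Its running time is polynomial in the instance size, the bit length of $w$, and
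$$M=\max\bigl(\{1\}\cup\{|w_j|: j\text{ is free and }j\notin D_i\}\bigr).$$

For rational weights, we can round down to multiples of $\delta/d$ and rescale. A one-sided solver therefore also finds a solution within additive error $\delta$, in time polynomial in the input length and $M/\delta$.

An instance may come with a partition of each $D_i$ into *types*, such that exchanging two items of one type preserves $\mathcal S$. The *variety* $\nu$ is the maximum, over sellers, of the product of $|T|+1$ over that seller's types $T$. Singleton types are always valid, and they give $\nu\le 2^k$ when each seller owns at most $k$ items.

**Proposition 2.3.** *Given black-box access to a deterministic FPTAS for $\Pi$, the task in Definition 2.2 can be performed in $\nu$ times the polynomial time allowed there.*

*Proof.* Some optimal solution takes, from each type of seller $i$, a number of its lightest free items. Enumerate the at most $\nu$ possibilities, fixing all of $D_i$ accordingly. By upward closure, we may also add to $I$ every remaining free item of nonpositive weight.

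Now give cost $0$ to the items of $I$, cost $dM+1$ to those of $O$, and cost $w_j$ to each free item $j$. Run the FPTAS with accuracy $1/(dM+1)$, obtaining $x$. If the current face is nonempty, then the optimum is an integer at most $dM$. Thus $x$ is optimal and avoids $O$, and $x\cup I$ is optimal in the face. If the face is empty, then $x$ meets $O$. Return the best solution found. ∎

### 2.2. Mechanisms and menus

A mechanism maps reported costs to a random set $X\in\mathcal S$ and payments $p_1,\dots,p_n$. A seller's utility is its payment minus its true cost for $X^i$. The mechanism is *truthful in expectation* if truthful reporting maximizes each seller's expected utility, whatever the others report. It is *ex post individually rational* if a truthful seller's utility is always nonnegative. It has *ratio* $\rho$ if $\mathbf E[c(X)]\le\rho\cdot\mathrm{OPT}(c)$ for all $c$.

We use the standard taxation principle. A *menu* for seller $i$ is a finite nonempty set of entries $(y,q)\in[0,1]^{D_i}\times\mathbb R$. It may depend on $c^{-i}$ but not on $c^i$. Define
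$$U_i(c)=\min_{(y,q)}\ (c^i\cdot y+q).$$
An allocation rule *follows* the menus if, for every $c$ and $i$, the vector $(\Pr[j\in X])_{j\in D_i}$ is the $y$ of a minimizing entry. Let $\bar c^{\,i}$ be the report in which every item of $D_i$ costs $2^B$.

**Proposition 2.4.** *An allocation rule that follows menus is truthful in expectation and ex post individually rational with the nonnegative payments*
$$p_i=c(X^i)+U_i(\bar c^{\,i},c^{-i})-U_i(c).\tag{1}$$

*Proof.* Suppose that a seller with true costs $t$ makes a report that selects $(y,q)$. Its expected utility is $U_i(\bar c^{\,i},c^{-i})-(t\cdot y+q)$, and the truthful report maximizes this. Since $y\ge0$ in every entry, $U_i$ is nondecreasing in $c^i$. Hence $p_i\ge c(X^i)\ge0$. ∎

The conclusion persists if the menus depend on coins tossed independently of the reports.

### 2.3. Exact optimization under noise

**Lemma 2.5.** *Fix a nonempty face $Q$, weights $w^0$, and $\tau>0$. Let $r$ be uniform on $\{1,\dots,d\}^d$, and put $w=w^0-\tau r$. Suppose that an oracle minimizes $w$ over any subface of $Q$ within additive error $\tau/3$, or reports that the subface is empty. Then an exact minimizer of $w$ over $Q$ can be found with $O(d)$ oracle calls in expectation.*

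*Proof.* Call $x\in Q$ *nearly optimal* if $w(x)<\min_Qw+\tau$. For such an $x$, obtain $r'$ from $r$ by adding $1$ on $x$ and subtracting $1$ elsewhere. For every $y\neq x$, this raises $w(y)-w(x)$ by $\tau|x\triangle y|\ge\tau$. So $x$ is the unique minimizer under $r'$, and $r'$ determines both $x$ and $r$. Since $r'\in\{0,\dots,d+1\}^d$, the expected number of nearly optimal solutions is at most $(d+2)^d/d^d\le e^2$.

Let $v$ be the weight of the oracle's answer on $Q$. Branch on the free items in order, retaining a subface only if the oracle's answer on it has weight at most $v+\tau/3$. Every subface containing an exact minimizer is retained, so the best retained leaf is optimal. Every retained subface contains a solution of weight at most $\min_Qw+2\tau/3$. Subfaces at one depth are disjoint, so at most $e^2$ are retained per depth in expectation. ∎

## 3. Menus that yield truthful FPTASs

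### 3.1. A deterministic starting point

We first show how sellers who optimize different objectives can produce a feasible set. The *single-seller problem* of $\Pi$ is the following. Given a seller $i$, nonnegative integer weights $w$ on $D_i$, and a set $A\subseteq[d]\setminus D_i$, minimize $w(T)$ over $T\subseteq D_i$ with $T\cup A\in\mathcal S$, or report that no such $T$ exists.

**Theorem 3.1.** *If the single-seller problem of $\Pi$ has a deterministic polynomial-time algorithm, then $\Pi$ has a deterministic, truthful, polynomial-time mechanism with ratio $d$.*

*Proof.* Seller $i$ chooses $t\in\{0,\dots,2^B\}$ and $T\subseteq D_i$ to minimize $c(T)+t\,|D_i\setminus T|$, subject to
$$T\cup\{j\notin D_i:c_j\le t\}\in\mathcal S.$$
It then supplies $T$. This is a menu. It suffices to try $t=0$ and the other sellers' costs. For each $t$, solve the single-seller problem with weights $\max\{c_j-t,0\}$, and add to $T$ all items of $D_i$ that cost at most $t$.

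Consider a seller whose $t$ is smallest. Every other seller supplies all its items of cost at most this $t$, so the outcome is feasible.

Let $t^*$ be the largest item cost in an optimal solution (zero if that solution is empty). Seller $i$ can choose $t^*$ together with all its items of cost at most $t^*$, for an objective value of at most $|D_i|\,t^*$. The total cost is therefore at most $d\,t^*\le d\cdot\mathrm{OPT}$. ∎

### 3.2. Tests for expensive near-ties

For an item $j$, define
$$g_j^-=\min_{x\in\mathcal S,\ j\notin x}c(x)-\mathrm{OPT},\qquad g_j^+=\min_{x\in\mathcal S,\ j\in x}c(x)-\mathrm{OPT}.$$
The first may be infinite, and at least one of the two is zero. Their sum $g_j$ is the *gap* of $j$.

Fix $a>0$ and let $u=\min\{c_j,a\}$. We use four penalty functions on $\mathcal S$. The *ideal value* of a penalty is the minimum over $x\in\mathcal S$ of $c(x)$ plus the penalty.

| Name | Penalty of $x$ | Ideal value minus $\mathrm{OPT}$ |
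|---|---|---|
| plain | $0$ | $0$ |
| spare | $a$ if $j\notin x$; $0$ if $j\in x$ and $x\setminus\{j\}\in\mathcal S$; $2a$ otherwise | $\min\{g_j^-+u,\,2a\}$ |
| out | $2a$ if $j\in x$; $0$ otherwise | $\min\{g_j^-,\,2a\}$ |
| in | $2a$ if $j\notin x$; $0$ otherwise | $\min\{g_j^+,\,2a\}$ |

To check the second row, note that one can take a cheapest solution avoiding $j$ and then either add $j$ or pay $a$. The only other option is to pay $2a$.

We call (plain, spare) the *default pair* and (out, in) the *alternative pair*. Adding an item to a feasible set never increases a default penalty. Switching from the default pair to the alternative pair lowers the total ideal value by
$$\Delta_j(a)=\min\{g_j^-+u,2a\}-\min\{g_j^-,2a\}-\min\{g_j^+,2a\}.$$

**Lemma 3.2.** *For every $j$ and $a>0$:*

(a) $\min\{c_j,a\}-g_j\le\Delta_j(a)\le a$.

(b) *If $\Delta_j(a)\ge0.4a$, then $g_j^+\le0.6a$ and $c_j\ge0.4a+g_j^+$.*

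*Proof.* The first term of $\Delta_j(a)$ is at least $u$, which gives the lower bound. It exceeds the second term by at most $u$, so $\Delta_j(a)\le u-\min\{g_j^+,2a\}$. This gives the upper bound and (b). ∎

### 3.3. Slots, plans, and caps

From now through section 4, assume $n\ge2$ and $0<\epsilon\le1$. Put $\beta=10^{-5}d^{-3}$. The set of *levels* is
$$L=\{1,100,100^2,\dots,100^{K-1}\},$$
where $K=O(B+\log d)$ is the least integer with $100^{K-1}\ge d\,2^B/\beta^2$. Define
$$\kappa=100dK,\qquad \Lambda=1000d\kappa,\qquad \Gamma=\left\lceil\frac{3000d^2\Lambda}{\beta^2\epsilon}\right\rceil,\qquad \sigma=\frac1{200d^2\Gamma}.$$
The numbers $\kappa,\Lambda,\Gamma$, and $1/\sigma$ are polynomial in $d$, $B$, and $1/\epsilon$. Fix a noise vector $r\in\{1,\dots,d\}^d$.

**Slots.** The mechanism draws one *slot*, with probability proportional to its weight. The slots are:

- one *main slot*, of weight $\Gamma$;
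- two *test slots* of weight $1$ for each pair $(a,j)\in L\times[d]$, said to have level $a$;
- one *leader slot* of weight $\Lambda$ for each seller.

Let $Z$ be the total weight. The slots other than the main slot have total weight $2dK+n\Lambda\le2d\Lambda$.

In each slot, each seller is assigned a minimization problem, which we call a *game*. The seller supplies its own items from a minimizer of that game. There are two kinds of games.

**Common games.** Let $0\le a\le b$, and let $\mathrm{pen}$ be zero or one of the penalties of section 3.2 with parameter $a$. The *common game* with subsidy level $a$ and noise level $b$ is
$$\min_{x\in\mathcal S}\ \bigl[c(x)-\beta a|x|-\sigma b\,r(x)+\mathrm{pen}(x)\bigr].$$
Our parameters give
$$0\le\sigma b\,r(x)\le\frac b{200\Gamma},\qquad 0\le\beta a|x|+\sigma b\,r(x)\le\frac b{400}.\tag{2}$$
Penalties lie in $[0,2a]$, so every minimizer $x$ satisfies
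$$c(x)\le\mathrm{OPT}+3b.\tag{3}$$

**Plans.** A *plan* is either the null plan $\pi_0$ or a triple $(b,j,j')$, where $b\in L$ and the items $j,j'$ have different owners. The triple has level $b$ and fee $1.5b$. The null plan has level $1$ and fee $0$. A plan of level $b$ assigns common games as follows.

- The main slot has subsidy level $0$, noise level $b$, and no penalty.
- The two test slots of $(a,\ell)$ have subsidy level $a$ and noise level $\max\{a,b\}$. They use the default pair of penalties for item $\ell$ and parameter $a$.
- As an exception, the plan $(b,j,j')$ uses the alternative pair in the slots of $(b,j)$ and $(b,j')$.

Let $\Phi(\pi)$ be the fee of $\pi$ plus the weighted sum of the values of these games. Let $V(a)$ be the total value of the $2d$ test games of level $a$ under $\pi_0$.

**Personal games.** For seller $i$ and numbers $t,z\ge0$, define
$$G_i(t,z)=\min\bigl\{c(x^i)-\beta z|x^i| : x\in\mathcal S,\ c_j\le t\text{ for all }j\in x\setminus D_i\bigr\},$$
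with value $\infty$ if no $x$ qualifies. The *leader game* has $t=z/d$, and the *follower game* has $t=\beta^2z$. By upward closure, we can and always do choose a minimizer that contains every item of $D_i$ costing at most $\beta z$.

**Caps.** A *cap* is a number $z\in L\cup\{0\}$, and its fee is $\kappa z$. A pair $(\pi,z)$ is *compatible* if $\pi=\pi_0$ or the level of $\pi$ is at most $z$. A compatible pair assigns the following games to seller $i$.

- In the main slot and in test slots of level at most $z$, it plays the common game specified by $\pi$.
- In its own leader slot, it plays the leader game with parameter $z$.
- In all remaining slots, it plays the follower game with parameter $z$.

The follower slots have total weight
$$\mu(z)=(n-1)\Lambda+2d\,|\{a\in L:a>z\}|.$$
In test slots above $z$, a compatible plan specifies the same games as $\pi_0$. Hence the two fees plus the weighted values of seller $i$'s games sum to
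$$\Phi(\pi)+\Theta_i(z),\tag{4}$$
where
$$\Theta_i(z)=\kappa z+\Lambda\,G_i(z/d,z)+\mu(z)\,G_i(\beta^2z,z)-\sum_{a\in L,\ a>z}V(a).$$
Note that $\Phi$ does not depend on $i$ or $z$, and $\Theta_i$ does not depend on $\pi$. Also, $\Theta_i$ is finite at the largest level.

### 3.4. The reduction

**Algorithm 1.** *Allocation and payments on reports $c$.*

1. Draw $r$ uniformly from $\{1,\dots,d\}^d$.
2. Find a plan $\pi^*$ minimizing $\Phi$.
3. For each seller $i$, find a cap $z_i$ minimizing $\Theta_i$.
4. For each seller $i$ and each slot, find a minimizer of the game assigned by $(\pi^*,z_i)$. Sellers who play the common game of a slot use the same minimizer.
5. Draw a slot with probability proportional to its weight. Buy from each seller its own items in its minimizer for that slot.
6. Pay according to (1), with $U_i(c)=(\Phi(\pi^*)+\Theta_i(z_i))/Z$. Use the same $r$ to evaluate $U_i(\bar c^{\,i},c^{-i})$.

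Steps 2 and 3 ignore compatibility. The central step of the analysis is to show that it holds anyway.

## 4. The main result

All statements in sections 4.1 and 4.2 hold for every fixed $r$. The randomness of $r$ is used only for the running time.

### 4.1. Agreement on the plan

**Lemma 4.1.** *Every plan $\pi=(b,j,j')$ satisfies*
$$\bigl|\Phi(\pi)-\Phi(\pi_0)-\bigl(1.5b-\Delta_j(b)-\Delta_{j'}(b)\bigr)\bigr|\le0.02b.$$

*Proof.* Compare $\pi$ with $\pi_0$ slot by slot, using (2).

The main games differ only in their noise levels, both at most $b$. Their weighted values differ by at most $b/200$. Each test game of level below $b$ also changes only in its noise level, so its value changes by at most $b/(200\Gamma)$. There are at most $2dK\le\Gamma$ such games, for a total of at most $b/200$.

All other games are unchanged, except in the four slots of $(b,j)$ and $(b,j')$. Under either plan, each of these four values lies below its ideal value by an amount in $[0,b/400]$. Their sum therefore changes by $-\Delta_j(b)-\Delta_{j'}(b)$, up to an error of $b/100$. Adding the fee completes the proof. ∎

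We next estimate $\Theta_i$. Fix $i$ and define
$$h(t)=G_i(t,0),\qquad f(z)=\max\{h(\beta^2z)-\mathrm{OPT},\,0\}.$$
Both functions are nonnegative and nonincreasing. From the definitions,
$$h(t)\ge\mathrm{OPT}-dt,\qquad h(t)-d\beta z\le G_i(t,z)\le h(t).\tag{5}$$
Moreover, $\Theta_i(z)$ is finite exactly when $f(z)$ is.

**Lemma 4.2.** *There is a number $C$, independent of $z$, such that whenever $\Theta_i(z)$ is finite,*
$$\tfrac12\kappa z\ \le\ \Theta_i(z)-C-\mu(z)f(z)-\Lambda\bigl(h(z/d)-\mathrm{OPT}\bigr)\ \le\ \tfrac32\kappa z.$$

*Proof.* Put $C=n\Lambda\,\mathrm{OPT}-\sum_{a\in L}(V(a)-2d\,\mathrm{OPT})$. Rearranging the definition gives
$$\begin{aligned}\Theta_i(z)-C={}&\kappa z+\Lambda\bigl(G_i(z/d,z)-\mathrm{OPT}\bigr)+\mu(z)\bigl(G_i(\beta^2z,z)-\mathrm{OPT}\bigr)\\&+\sum_{a\in L,\ a\le z}\bigl(V(a)-2d\,\mathrm{OPT}\bigr).\end{aligned}$$
A default pair of level $a$ has total value within $2a$ of $2\,\mathrm{OPT}$. The last sum thus has absolute value at most $\sum_{a\le z}2da\le3dz$.

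By (5), $G_i(z/d,z)$ is within $d\beta z$ of $h(z/d)$, and $G_i(\beta^2z,z)-\mathrm{OPT}$ is within $2d\beta z$ of $f(z)$. Since $\Lambda+\mu(z)\le2d\Lambda$, all these errors sum to at most
$$(3d+4d^2\beta\Lambda)z=(3d+4dK)z\le\kappa z/2.\qquad∎$$

**Lemma 4.3.** *Let $z_i$ be any minimizer of $\Theta_i$.*

(a) *If $b\in L$ and some item $j\notin D_i$ has $\Delta_j(b)\ge0.4b$, then $z_i\ge b$.*

(b) $z_i+f(z_i)\le302\,\mathrm{OPT}/\beta^2$.

*Proof.* (a) Let $x$ be a cheapest solution containing $j$, and put $W=c(x\setminus D_i)$. Lemma 3.2(b) gives $W\ge0.4b+g_j^+$ and $g_j^+\le0.6b$. Together these imply $g_j^+\le0.6W$, so
$$c(x^i)=\mathrm{OPT}+g_j^+-W\le\mathrm{OPT}-0.4W.$$
Let $z'$ be the smallest level that is at least $dW$. It exists because $W\le d\,2^B$. Since $W$ is a positive integer, $z'\le100dW$. Since $z'>b/100$, we also have $z'\ge b$. The solution $x$ shows that $h(z'/d)\le\mathrm{OPT}-0.4W$.

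Now take any cap $z<b$ with $\Theta_i(z)$ finite. Then $z\le b/100\le W/40$, and (5) gives $h(z/d)\ge\mathrm{OPT}-W/40$. By monotonicity, $\mu(z)f(z)\ge\mu(z')f(z')$. Lemma 4.2 yields
$$\Theta_i(z)-\Theta_i(z')\ \ge\ \Lambda(0.4W-0.025W)-150\kappa dW\ =\ 0.225\,\Lambda W\ >\ 0.$$
So $z$ is not a minimizer.

(b) Let $z^\circ$ be the smallest cap with $\beta^2z^\circ\ge\mathrm{OPT}$. Then $z^\circ\le100\,\mathrm{OPT}/\beta^2$, including when $\mathrm{OPT}=0$. An optimal solution shows that $f(z^\circ)=0$ and $h(z^\circ/d)\le\mathrm{OPT}$. Apply Lemma 4.2 to both sides of $\Theta_i(z_i)\le\Theta_i(z^\circ)$. Using $\mu\ge\Lambda$ and $h\ge0$, we obtain
$$\Lambda f(z_i)+\tfrac12\kappa z_i\ \le\ \tfrac32\kappa z^\circ+\Lambda\,\mathrm{OPT}\ \le\ 151\kappa\,\mathrm{OPT}/\beta^2.$$
The claim follows because $\Lambda\ge\kappa/2$. ∎

**Lemma 4.4.** *Every pair $(\pi^*,z_i)$ is compatible. Algorithm 1 is truthful in expectation and ex post individually rational, and its payments are nonnegative.*

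*Proof.* The null plan is compatible with every cap, so suppose that $\pi^*=(b,j,j')$. Since $\Phi(\pi^*)\le\Phi(\pi_0)$, Lemma 4.1 gives $\Delta_j(b)+\Delta_{j'}(b)\ge1.48b$. Each term is at most $b$, so each is at least $0.48b$. Seller $i$ owns at most one of $j,j'$. Lemma 4.3(a) therefore gives $z_i\ge b$.

Define a menu for seller $i$ with one entry for each choice of a compatible pair $(\pi,z)$ together with, for every slot, a set admissible in the game that this pair assigns to $i$. These choices do not depend on $c^i$, because the personal games constrain only the costs of other sellers' items.

For such a choice, add the two fees to the weighted objective values of the chosen sets, and divide by $Z$. In every game, the objective at $x$ is $c(x^i)$ plus a term independent of $c^i$. The result is thus $c^i\cdot y+q$, where $y$ is the weighted average of the indicator vectors of the sets $x^i$, and $q$ is independent of $c^i$. This defines the entry.

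By (4), the best entry with a given pair has value $(\Phi(\pi)+\Theta_i(z))/Z$. The pair $(\pi^*,z_i)$ is compatible and minimizes both summands. Hence Algorithm 1 follows these menus, and Proposition 2.4 applies. ∎

### 4.2. Feasibility and approximation

**Lemma 4.5.** *Algorithm 1 always buys a feasible set, and its expected cost is at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* We first show that in each slot the purchase contains the whole minimizer of some seller. Feasibility then follows from upward closure. This is immediate when all sellers play the common game, as they do in the main slot.

Consider a test slot whose level $a$ exceeds the smallest cap, say $z_i$. By compatibility, the common game of this slot has a default penalty. Seller $i$ plays its follower game, with some minimizer $x$. Let $j\in x$ belong to another seller $k$, so that $c_j\le\beta^2z_i$.

- If $k$ plays its follower game, it supplies $j$ because $c_j\le\beta z_k$.
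- If $k$ plays the common game, then $j$ has negative weight in that game, since $c_j<\beta a$. Adding $j$ cannot increase a default penalty, so every minimizer contains $j$.

Thus the purchase contains $x$.

Next consider the leader slot of seller $k$, and let $i$ have the smallest cap among the other sellers. Every seller $\ell$ supplies all its items of cost at most $\beta z_\ell$. If $\beta z_i\le z_k$, then $\beta^2z_i\le\beta z_\ell$ for all $\ell$, so the purchase contains $i$'s minimizer. Otherwise, $z_k/d<\beta z_i\le\beta z_\ell$ for all $\ell\ne k$, so it contains $k$'s minimizer.

We turn to the cost. Put $Y=\mathrm{OPT}/\beta^2$, and let $b$ be the level of $\pi^*$. By (2), the main solution costs at most $\mathrm{OPT}+b/(200\Gamma)$. If $\pi^*=\pi_0$, then $b=1$, and this solution is optimal because costs are integers. Otherwise, $b\le z_i\le302Y$. In both cases it costs at most $\mathrm{OPT}+2Y/\Gamma$.

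A test game played by seller $i$ has noise level at most $z_i$. By (3), its minimizer costs at most $\mathrm{OPT}+3z_i$. In a personal game, (5) shows that the seller's cost is at most
$$h(\beta^2z_i)+d\beta z_i\le\mathrm{OPT}+f(z_i)+z_i.$$
By Lemma 4.3(b), each seller's cost outside the main slot is therefore at most $1000Y$. These slots have total probability at most $2d\Lambda/\Gamma$, and there are at most $d$ sellers. The expected cost is at most
$$\mathrm{OPT}+\frac{2Y}{\Gamma}+\frac{2000d^2\Lambda Y}{\Gamma}\ \le\ (1+\epsilon)\mathrm{OPT}.\qquad∎$$

### 4.3. Running time

Games whose noise level is too small may be hard to solve. We show that they never have to be evaluated.

**Lemma 4.6.** *Algorithm 1 can be implemented in expected time polynomial in the instance size and $1/\epsilon$, given a one-sided solver. In every call to the solver, the parameter $M$ and the bit length of the weights are polynomially bounded.*

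*Proof.* Call a face *good for level $a$* if it satisfies two conditions:

1. It contains every solution of cost at most $\mathrm{OPT}+3a$.
2. Its free items of cost greater than $100a$ all belong to one seller.

*Finding good faces.* We descend through the levels without using $r$. The face $\mathcal S$ is good for the largest level. Suppose that $Q_a$ is good for level $a$. For each free item $j$, minimize $c$ over $Q_a$ once with $j$ included and once with $j$ excluded, each within additive error $a/100$. An empty face gets the estimate $\infty$. By condition 2, these calls have polynomially bounded $M$ after rounding and rescaling. Call $j$ *close* if its two estimates differ by at most $a/20$.

One of the two exact minima is $\mathrm{OPT}$. The other is at least $\mathrm{OPT}+g_j$, with equality if $g_j\le3a$. Consequently, a close item has $g_j\le0.06a$. A free item that is not close has $g_j>0.04a$, and its smaller estimate tells us whether it belongs to the optimal solutions.

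If two close items of cost at least $a$ have different owners, we *stop at $a$*. Otherwise, fix every free item that is not close to its status in the optimal solutions. The new face contains all solutions of cost at most $\mathrm{OPT}+0.03a$, and its free items of cost at least $a$ belong to one seller. It is thus good for $a/100$. Continue until we stop or have processed level $1$.

*Discarding lower levels.* Suppose that we stop at $a$ because of items $j,j'$. By Lemma 3.2(a), both $\Delta_j(a)$ and $\Delta_{j'}(a)$ are at least $0.94a$. Lemma 4.1 gives
$$\Phi(a,j,j')-\Phi(\pi_0)\le-0.36a.$$
The same lemma shows that a plan $\pi$ of level $b<a$ has
$$\Phi(\pi)-\Phi(\pi_0)\ge-0.52b\ge-0.0052a.$$
So every minimizing plan is non-null and has level at least $a$. By Lemma 4.3(a), every minimizing cap is also at least $a$.

It therefore suffices to evaluate these plans and caps. All common games involved have noise level at least $a$, and we have a good face for each such level. If the descent never stops, we have good faces for all levels and evaluate all plans and caps. In both cases the list of games has polynomial length and is independent of $r$.

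*Solving the games.* A personal game takes one call to the solver: exclude the other sellers' items of cost above $t$, and give their remaining items weight zero.

Consider a common game with subsidy level $a$ and noise level $b$. Let $w_\ell=c_\ell-\beta a-\sigma b r_\ell$. By (3), all minimizers of the game lie in $Q_b$. The free items outside one seller have $|w_\ell|\le101b$. We can thus minimize $w$ on any subface of $Q_b$ within error $\sigma b/3$ by a call with $M=O(d/\sigma)$. Lemma 2.5, with $\tau=\sigma b$, then minimizes $w$ exactly on any subface chosen independently of $r$, in expected polynomial time. This solves the main game.

For a test of item $j$, compute minimizers $y$ and $y'$ of $w$ on $Q_b$ with $j$ excluded and included, respectively, when they exist. We claim that one of $y$, $y\cup\{j\}$, and $y'$ solves the game. This is clear for the plain, in, and out penalties. For the spare penalty, let $x$ be a minimizer.

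- If $j\notin x$, then $y$ is at least as good.
- If $j\in x$ and $x\setminus\{j\}$ is feasible, then $x\setminus\{j\}$ costs at most $c(x)$ and so lies in $Q_b$. Hence $y\cup\{j\}$ is at least as good.
- Otherwise $x$ pays the largest possible penalty, and $y'$ is at least as good.

The solver tests feasibility when all items are fixed, so we can compare these candidates.

Finally, the payments require the same computation on $n$ further profiles. Linearity of expectation completes the proof. ∎

### 4.4. Assembling the proof

**Theorem 4.7 (main result).** *Let $\Pi$ be a binary covering problem in which each item has one owner and costs lie in $\{0,\dots,2^B\}$ for a public $B$.*

(a) *If $\Pi$ has a one-sided solver, then for every $\epsilon\in(0,1]$ it has a truthful-in-expectation mechanism with ratio $1+\epsilon$ and expected running time polynomial in the instance size and $1/\epsilon$. The mechanism always buys a feasible set, makes nonnegative payments, and is ex post individually rational.*

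(b) *If $\Pi$ has a deterministic FPTAS, then black-box access to it gives the same guarantees, with the expected running time multiplied by the variety $\nu$. The time is therefore polynomial if each seller owns logarithmically many items, or any number of items of a constant number of types.*

*Proof.* If $n=1$, the solver optimizes exactly, and we apply Proposition 2.4 to the menu of all feasible sets with $q=0$. For $n\ge2$, part (a) follows from Lemmas 4.4, 4.5, and 4.6. For part (b), answer each call to the solver using Proposition 2.3. ∎

### 4.5. Examples

Theorem 4.7(b) applies to minimum knapsack. It also applies to the three covering problems for which [4, section 5.1] gives an additive guarantee. In each case we assume that the items are partitioned among the players, with logarithmically many per player.

*Job sequencing with deadlines.* Each client has several jobs and a private cost for each one that is rejected as late. A set of rejected jobs is feasible if the rest can meet their deadlines on one machine. An FPTAS appears in [5].

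*Constrained shortest path.* Each carrier owns several edges. A set of edges is feasible if it contains an $s$–$t$ path within a public latency bound. FPTASs appear in [7, 10].

*Constrained spanning tree.* A set of edges in a graph of bounded treewidth is feasible if it contains a spanning tree within a public weight bound. An FPTAS appears in [11].

For each of these problems, an MIDR mechanism with a finite ratio must solve an NP-hard problem exactly [4, Lemma 5.2]. Truthfulness in expectation permits ratio $1+\epsilon$.

## 5. Extensions and limits

### 5.1. Sellers with many items

We now show that some restriction on individual sellers is unavoidable.

**Lemma 5.1.** *Consider a truthful-in-expectation mechanism with a finite ratio. Fix $i$ and $c^{-i}$. Let $T\subseteq D_i$ be feasible together with the other sellers' items of cost zero. Then for every $c^i$, the outcome $X$ satisfies $\mathbf E[c(X^i)]\le c(T)+d$.*

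*Proof.* Let $P(\cdot)$ be seller $i$'s expected payment as a function of its report. Let $t$ be the report that is $0$ on $T$ and $1$ on $D_i\setminus T$. Under $t$ the optimum is zero, so the mechanism almost surely buys only items of $T$ from $i$.

Apply truthfulness to a seller of type $0$ reporting $c^i$, one of type $t$ reporting $0$, and one of type $c^i$ reporting $t$. We obtain
$$P(0)\ge P(c^i),\qquad P(t)\ge P(0)-d,\qquad P(c^i)-\mathbf E[c(X^i)]\ge P(t)-c(T).$$
Adding the three inequalities gives the claim. ∎

**Theorem 5.2.** *Suppose that $\Pi$ has, for all $B$, a truthful-in-expectation mechanism with a ratio $\rho\le2^{\mathrm{poly}(d)}$ independent of $B$. Then one run of the mechanism, on an input of polynomial size, solves any feasible instance of the single-seller problem exactly with probability at least $1/2$. For instances with $A=[d]\setminus D_i$, any finite ratio suffices.*

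*Proof.* Given $(i,A,w)$, set $c^i=8dw$. Give cost $0$ to the items of $A$ and cost $2^B$ to the remaining items, where $B$ is the least integer with $2^B\ge4\rho\,(1+c(D_i))^2$. Let $v$ be the optimal single-seller value under $c^i$, so that $\mathrm{OPT}\le v$.

Let $p$ be the probability that the mechanism buys an item outside $A\cup D_i$. Then $p\le\rho v/2^B$, which gives $p\le1/4$ and $pv\le1$. Outside this event, $X^i$ is feasible for the single-seller problem, and its cost is either $v$ or at least $v+8d$. Let $p'$ be the probability of the latter outcome. By Lemma 5.1,
$$v+d\ \ge\ \mathbf E[c(X^i)]\ \ge\ (1-p)v+8dp'.$$
Hence $p'\le(d+1)/(8d)\le1/4$, and the run succeeds with probability at least $1/2$.

If $A=[d]\setminus D_i$, then $p=0$, and $B$ need only be large enough to express $c^i$. ∎

**Corollary 5.3.**

(a) *In the model of [4], where a player may bear costs on all items, no NP-hard binary covering problem has a truthful-in-expectation mechanism with a finite ratio and expected polynomial running time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

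(b) *Assume the randomized exponential-time hypothesis. Then minimum knapsack with at most $k$ items per seller has no truthful-in-expectation mechanism with a finite ratio and expected running time $2^{o(k)}$ times a polynomial in the instance size.*

*Proof.* For (a), let all players but one report zero. The result is a mechanism for one seller who owns every item, and Theorem 5.2 applies.

For (b), let one seller own all $k$ items, with weights equal to their sizes. Theorem 5.2 then gives a randomized algorithm for Subset Sum on $k$ numbers that runs in time $2^{o(k)}$ times a polynomial. The standard reduction from 3-SAT uses a number of integers linear in the number of variables and clauses. Together with the sparsification lemma [8], this contradicts the hypothesis. ∎

Part (a) extends the impossibility in [4, Theorem 5.3] from MIDR mechanisms to all truthful-in-expectation mechanisms. Part (b) shows that, under the hypothesis, the factor $2^k$ in Theorem 4.7(b) is optimal up to the constant in the exponent.

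### 5.2. The size of the payments

Although (1) refers to the largest possible report, the sellers' utilities are close to those under VCG.

**Proposition 5.4.** *Let $H_i=\mathrm{OPT}(\bar c^{\,i},c^{-i})$, which is at most the cost of any solution that avoids seller $i$. Under Algorithm 1, the utility of a truthful seller $i$ is always within $2\epsilon\max\{1,H_i\}$ of the VCG utility $H_i-\mathrm{OPT}(c)$.*

*Proof.* Put $Y'=\max\{1,\mathrm{OPT}\}/\beta^2$, and use the estimates in the proof of Lemma 4.5. The weighted value of the main game is within $2Y'$ of $\Gamma\,\mathrm{OPT}$. Each other game of seller $i$ has value within $1000Y'$ of $\mathrm{OPT}$. The two fees total at most $(1.5+\kappa)z_i\le\Lambda Y'$. Therefore
$$|U_i(c)-\mathrm{OPT}|\le\frac{(2+2000d\Lambda+\Lambda)Y'}{\Gamma}\le\epsilon\max\{1,\mathrm{OPT}\}.$$
Apply this bound to both profiles in (1), and use $\mathrm{OPT}(c)\le H_i$. ∎

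### 5.3. Remaining questions

For sellers of unrestricted variety, our sufficient and necessary conditions do not coincide. We do not know whether an FPTAS and an exact single-seller algorithm are together enough for a truthful-in-expectation FPTAS. Our positive results also use the ability to buy surplus items from each seller separately. They do not cover items whose cost is shared by several players, or feasible families that are not upward closed.
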